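\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}

\title{Sketching the Heat Kernel at a Later Time: The Optimal Distortion Exponent of Low-Pass Gaussian Process Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gilbert and O'Neill embed data in $\R^k$ by sketching the heat kernel, and they assess the result by its bi-Lipschitz distortion with respect to the diffusion distance. We study this distortion on a fixed closed, connected Riemannian $d$-manifold, for fixed $k\ge 2d+1$, as the diffusion time $t$ tends to $0$. For their embedding, it has order $t^{-d/(k-2d)}\sqrt{\log(1/t)}$ and obeys an explicit Fr\'echet limit law.

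We then determine how far the exponent can be lowered when the covariance may be any nonincreasing function of the Laplacian. The answer is the smaller of $1/2$ and $d/(k-d+\frac{d}{k-2d+1})$. It is attained by sketching the heat kernel at a time much later than $t$, and it improves on diffusion maps exactly when $k\ge 3d$ (provided the latter give an embedding). An example on the circle shows that monotonicity cannot be dropped.
\end{abstract}

\section{Introduction}

Methods of dimension reduction are usually justified by letting the target dimension grow, but they are often used with a target dimension of five or ten. In such dimensions, a random map which treats most pairs of points well may still send two distant points almost to the same place. This paper measures that effect for embeddings built from the heat kernel and asks how much of it can be avoided.

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d\ge1$. Given independent copies $f_1,\ldots,f_k$ of a Gaussian process on $M$, the associated \emph{Gaussian process embedding} is
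\begin{equation}\label{eq:embedding}
h(x)=k^{-1/2}(f_1(x),\ldots,f_k(x)).
\end{equation}
These maps were studied as $k\to\infty$ in \cite{AKTW,KTA}. Gilbert and O'Neill \cite{GO} turned them into an algorithm. They take the covariance to be the heat kernel at time $2t$, so that $h$ is a sketch of the heat kernel at time $t$ and $\E|h(x)-h(y)|^2$ is the squared diffusion distance at time $t$. They prove a uniform additive error bound of order $k^{-1/2}$ for squared distances. Their experiments, however, concern small $k$ and a different quantity: the distortion $L$, which is the largest dilation of $h$ divided by the smallest. An additive bound does not control $L$.

We fix $M$ and $k\ge2d+1$, put $m=k-2d$, and let $t\to0$. In this regime, the distortion of the embedding of \cite{GO} has order $t^{-d/m}\sqrt{\log(1/t)}$. Theorem \ref{thm:limit} gives its limiting distribution, with a normalization which depends on $M$ only through its dimension and volume.

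Our main result concerns the extent to which a better covariance can help. We allow any nonincreasing function of the Laplacian, chosen with knowledge of $M$, $k$, and $t$. This class contains heat kernels and their mixtures, Mat\'ern kernels, and sharp spectral cutoffs. Theorems \ref{thm:upper} and \ref{thm:lower} show that the best distortion attainable with nonvanishing probability in this class is $t^{-\beta+o(1)}$, where
\begin{equation}\label{eq:beta}
\beta=\min\left\{\frac12,\ \frac{d}{k-d+\frac{d}{m+1}}\right\}.
\end{equation}
One always has $\beta<d/m$, so matching the diffusion distance in expectation is never optimal here. Moreover, $\beta<1/2$ exactly when $k\ge3d$, and the optimum is then attained by sketching the heat kernel at time $t^{m\beta/d}\gg t$. By comparison, diffusion maps \cite{CL} with $k$ coordinates have distortion at least $ct^{-1/2}$.

The exponent comes from two competing failures. A process which oscillates quickly has a large image, and distant parts of that image nearly collide. A process which oscillates slowly does not separate points at distance $\sqrt t$, especially where its differential is nearly singular. The difficulty in the lower bound is to show that no mixture of scales escapes both failures.

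We now describe related work. Random projections of manifolds are analyzed in \cite{BW,Clarkson,LGG}, and random Fourier features for the Gaussian kernel distance on manifolds in \cite{DD}. These works aim at distortion close to $1$, with a target dimension which grows with the logarithm of a normalized volume. The division into long and short chords which we use is standard there. In fixed dimension, Matou\v{s}ek \cite{Matousek} used random projection to embed $n$ Euclidean points with distortion $O(n^{2/k}\sqrt{\log n})$, and Hunt and Kaloshin \cite{HK} proved H\"older bounds for the inverse of a typical projection. Our upper bound uses a first moment estimate of the same kind. The closest precedent we know for the limit law is due to Hug, Th\"ale, and Weil \cite{HTW}, who found a Weibull law of shape $k-2d$ for the smallest distance between Poisson $d$-flats in $\R^k$. We are not aware of earlier work which determines the distortion of the heat kernel sketch in fixed dimension or optimizes it over covariances. All of our results are asymptotic and concern the whole manifold rather than a finite sample.

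Section \ref{sec:background} collects the properties of Gaussian processes at small scales which we need. In Section \ref{sec:upper}, we analyze the sketch at a later time, and in Section \ref{sec:lower} we prove the matching lower bound. Section \ref{sec:limit} establishes the limit law. Lastly, Section \ref{sec:examples} compares the exponents and shows that the lower bound fails without monotonicity.

\section{Gaussian Processes at Small Scales}\label{sec:background}

\subsection{Filters and Distortion}

Throughout, $m=k-2d\ge1$. Constants $c,C>0$, including those implicit in $\asymp$, may depend on $M$ and $k$. We write $\sd$ for standard deviation and $d_M$ for geodesic distance.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of the Laplace--Beltrami operator $\Delta$, with orthonormal eigenfunctions $\varphi_i$. The diffusion distance is given by
\[
D_t(x,y)^2=\sum_{i\ge1}e^{-2t\lambda_i}(\varphi_i(x)-\varphi_i(y))^2,
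\]
and the distortion of a map $h:M\to\R^k$ is
\[
L_t(h)=\sup_{x\ne y}\frac{|h(x)-h(y)|}{D_t(x,y)}\Big/\inf_{x\ne y}\frac{|h(x)-h(y)|}{D_t(x,y)}.
\]

A \emph{filter} is a function $w:[0,\infty)\to[0,\infty)$ for which
\[
f=\sum_{i\ge1}\xi_i\sqrt{w(\lambda_i)}\,\varphi_i,\qquad \xi_i\text{ i.i.d. }N(0,1),
\]
defines a process with continuous sample paths. We denote the corresponding map \eqref{eq:embedding} by $h_w$. The filter is \emph{low-pass} if it is nonincreasing and $w(\lambda_1)>0$. When $w(\lambda)=e^{-2s\lambda}$, we write $h_s$ and speak of the \emph{sketch at time $s$}. The choice in \cite{GO} is $s=t$.

\subsection{Rescaling and Truncation}

For small $\ell>0$, let $M_\ell$ denote $M$ with all lengths divided by $\ell$. It has distance $d_\ell=d_M/\ell$ and volume $V=\ell^{-d}\vol(M)$, and its geometry is bounded uniformly in $\ell$.

Fix a real Schwartz function $\psi$ which does not vanish identically on $(0,\infty)$. We call it the \emph{profile}; only two profiles will be used. By \cite[Theorem 14.9]{Zworski}, $\psi(\ell^2\Delta)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $\psi(|\xi|^2)$. Consequently, its kernel $K_\ell$ with respect to the volume of $M_\ell$ satisfies
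\begin{equation}\label{eq:decay}
|\nabla_x^aK_\ell(x,z)|\le C_{a,N}(1+d_\ell(x,z))^{-N}\qquad\text{for all }a,N.
\end{equation}
Furthermore, in normal coordinates on $M_\ell$ and uniformly in their base point,
\begin{equation}\label{eq:scaling}
K_\ell(x,z)\to(2\pi)^{-d}\int_{\R^d}e^{i(x-z)\cdot\xi}\psi(|\xi|^2)\,d\xi\qquad\text{in }C^\infty_{\rm loc}\text{ as }\ell\to0.
\end{equation}

Let $W$ be white noise on $M_\ell$, and let $\chi$ be a smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $1\le\rho\le\ell^{-1/2}$ or $\rho=\infty$, define
\[
n_{\ell,\rho}(x)=\int K_\ell(x,z)\,\chi(d_\ell(x,z)/\rho)\,W(dz).
\]
The covariance of $n_{\ell,\infty}$ is $\ell^d\sum_i\psi(\ell^2\lambda_i)^2\varphi_i(x)\varphi_i(y)$.

\begin{lemma}\label{lem:basic}
The process $n=n_{\ell,\rho}$ has the following properties.
\begin{enumerate}
\item Its restrictions to two sets at distance at least $\rho$ are independent.
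\item The covariance between a derivative of $n$ at $x$ and a derivative at $y$ is $O((1+d_\ell(x,y))^{-N})$ for every $N$. As $\ell\to0$ and $\rho\to\infty$, the covariance function converges, in the sense of \eqref{eq:scaling}, to that of the stationary process $n_*$ on $\R^d$ with spectral density $(2\pi)^{-d}\psi(|\xi|^2)^2$.
\item For $\Lambda\ge1$ and every $N$,
\[
\PP(\|n\|_{C^2}>\Lambda)\le CVe^{-c\Lambda^2},\qquad
\PP(\|n-n_{\ell,\infty}\|_\infty>\Lambda\rho^{-N})\le C_NVe^{-c_N\Lambda^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In the first statement, the two restrictions use $W$ on disjoint sets. The derivatives of the cutoff are uniformly bounded, so the second statement follows from \eqref{eq:decay}, \eqref{eq:scaling}, and dominated convergence. By \eqref{eq:decay}, each derivative of $n$ has standard deviation $O(1)$, and each derivative of $n-n_{\ell,\infty}$ has standard deviation $O(\rho^{-N})$. The third statement follows from the Sobolev inequality and Gaussian concentration on each of $O(V)$ unit balls covering $M_\ell$.
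\end{proof}

\subsection{Nondegeneracy}

We need lower bounds on variances which remain valid when points approach one another. The use of Kergin interpolation for this purpose is due to Gass and Stecconi \cite{GS} and to Ancona and Letendre \cite{AL}.

\begin{lemma}\label{lem:four}
If $\ell$ is small enough and $\rho$ is large enough, then for all $x_1,\ldots,x_4\in M_\ell$, $c_1,\ldots,c_4\in\R$, and $u\in C^3(M_\ell)$,
\[
\Big|\sum_ic_iu(x_i)\Big|\le C\|u\|_{C^3}\,\sd\Big(\sum_ic_in_{\ell,\rho}(x_i)\Big).
\]
\end{lemma}

\begin{proof}
Given nodes $z_0,\ldots,z_3$ in a ball $B\subset\R^d$, with repetitions allowed, the Kergin interpolant of $u\in C^3(B)$ is
\[
\Pi u(z)=\sum_{a=0}^3\int_{\Sigma_a}D^au(\theta_0z_0+\cdots+\theta_az_a)[z-z_0,\ldots,z-z_{a-1}]\,d\theta,
\]
where $\Sigma_a$ is the standard simplex, of volume $1/a!$. The operator $\Pi$ is a projection onto the polynomials of degree at most $3$, and $\Pi u=u$ at the nodes; see \cite[Section 3.2]{AL}.

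The coefficients of $\Pi n_*$ form a nondegenerate Gaussian vector. Indeed, suppose a linear functional $\mu$ of these coefficients has variance zero. Then the compactly supported distribution $\mu\circ\Pi$ has a Fourier transform which vanishes on a nonempty open set. By analyticity, $\mu\circ\Pi=0$, and hence $\mu=0$.

Suppose the lemma fails along a sequence with $\ell\to0$, $\rho\to\infty$, and $C\to\infty$. After passing to a subsequence, the four points split into clusters of bounded diameter whose mutual distances tend to infinity. We may also assume that the points of each cluster converge in normal coordinates centered at one of them. Interpolate on each cluster, repeating nodes as needed, and let $Pu$ list the coefficients of all the interpolants. Then $|Pu|\le C'\|u\|_{C^3}$ with $C'$ fixed along the sequence, and there is a vector $b$, independent of $u$, with $\sum_ic_iu(x_i)=b\cdot Pu$. By Lemma \ref{lem:basic}, the covariance of $Pn_{\ell,\rho}$ converges to a block diagonal matrix with positive definite blocks. Thus $\sd(b\cdot Pn_{\ell,\rho})\ge c'|b|$ eventually, a contradiction.
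\end{proof}

A \emph{chord} is a pair $p=\{x,y\}$ of points of $M_\ell$; it is \emph{long} if $d_\ell(x,y)\ge1$. We write $n[p]=n(x)-n(y)$, whose sign will not matter. Let $\dist(p,p')$ be the least $\delta$ for which the endpoints of $p$ and $p'$ can be matched with both distances at most $\delta$.

For short chords, we use coordinates. Fix a chart of $M$ containing a cube $[-2c_0,2c_0]^d$ on which Riemannian and Euclidean distances agree within a factor of $2$. Dividing the coordinates by $\ell$, we regard $Q_\ell=[-c_0/\ell,c_0/\ell]^d$ as a subset of $M_\ell$. Let $\mathcal C$ be the set of unit vectors $v$ with $v\cdot e_1\ge3/4$. For $0<q\le1$, $x\in Q_\ell$, and $v\in\mathcal C$, set
\[
n[x,v]=\frac{n(x+qv/2)-n(x-qv/2)}{q}.
\]

\begin{corollary}\label{cor:chords}
Let $n=n_{\ell,\rho}$ be as in Lemma \ref{lem:four}. Then, uniformly in $q$,
\begin{align}
\sd(n(x)-n(y))&\asymp\min(1,d_\ell(x,y)),\label{eq:increment}\\
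\sd(n[p']\mid n[p])&\ge c\min(1,\dist(p,p'))\qquad\text{for long chords }p,p',\label{eq:long}\\
\sd(n[x',v']\mid n[x,v])&\ge c\min(1,|x-x'|+|v-v'|).\label{eq:short}
\end{align}
\end{corollary}

\begin{proof}
Equation \eqref{eq:increment} follows from Lemmas \ref{lem:basic} and \ref{lem:four}. For jointly Gaussian variables, $\sd(X'\mid X)=\min_b\sd(X'-bX)$. By Lemma \ref{lem:four}, it therefore suffices to find $u$, bounded in $C^3$, on which the conditioning functional vanishes and the other functional is as large as claimed.

For \eqref{eq:long}, some endpoint $x'$ of $p'$ lies at distance at least $\min(1/2,\dist(p,p'))$ from both endpoints of $p$. The ball of radius $1/4$ about $x'$ contains at most one endpoint of $p$ and misses the other endpoint of $p'$. Let $u$ be a bump function on this ball. If the ball contains an endpoint of $p$, multiply $u$ by an affine function which vanishes there and has unit slope toward $x'$.

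For \eqref{eq:short} with $|x-x'|>3$, take $u(z)=v'\cdot(z-x')$, cut off near $x'$. If $|x-x'|\le3$, use polynomials of degree at most $2$, cut off outside a ball of radius $5$ about $x$. These satisfy $u[x,v]=\nabla u(x)\cdot v$, and likewise at $(x',v')$. A linear function with gradient orthogonal to $v$ gives the bound $c|v-v'|$. Next, let $H$ be a symmetric orthogonal matrix with $H(x'-x)=|x'-x|v'$. The function $u(z)=\frac12(z-x)^TH(z-x)$ gives the bound $c|x-x'|$.
\end{proof}

\subsection{The Diffusion Distance}

The \emph{heat profile} is $\psi(\lambda)=(2\pi)^{d/4}e^{-\lambda/4}$ for $\lambda\ge0$. For this profile, $n_*$ has covariance $e^{-|x-y|^2/2}$. Let $F:M_\ell\to\R^k$ have independent coordinates distributed as $n_{\ell,\infty}$. If $\ell=2\sqrt s$, then $F$ has the law of $h_s$ up to a translation and a scalar factor, neither of which affects distortion.

From now on,
\[
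r=2\sqrt t,\qquad \bar d(x,y)=\min(1,d_M(x,y)/r).
\]
Applying \eqref{eq:increment} with $\ell=r$ gives, for small $t$,
\begin{equation}\label{eq:Dt}
D_t(x,y)\asymp t^{-d/4}\,\bar d(x,y).
\end{equation}
The upper bound extends to all $t\le1$ because $D_t$ decreases with $t$. Thus, up to constants, distortion may be measured with respect to $\bar d$.

\section{Sketching at a Later Time}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $k\ge2d+1$ and let $\beta$ be as in \eqref{eq:beta}. Put $s=t^{m\beta/d}$ if $k\ge3d$, and $s=(\log(1/t))^{-2}$ otherwise. Then
\[
\lim_{t\to0}\PP\left(L_t(h_s)\le t^{-\beta}(\log(1/t))^{k+d+3}\right)=1.
\]
\end{theorem}

The proof rests on the fact that long chords have $2d$ degrees of freedom, while very short chords effectively have $2d-1$.

\begin{lemma}\label{lem:first}
Let $\Lambda\ge1$, $\eps,\delta\in(0,1]$, and $R\in[1,\infty]$. The probability that $\|F\|_{C^2}\le\Lambda$ and $|F(x)-F(y)|\le\eps$ for some pair with $1\le d_\ell(x,y)\le R$ is at most
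\begin{equation}\label{eq:firstlong}
C\Lambda^kV\min(V,R^d)\,\eps^m.
\end{equation}
The probability that $\|F\|_{C^2}\le\Lambda$ and $|F(x)-F(y)|\le\eps\, d_\ell(x,y)$ for some pair with $0<d_\ell(x,y)\le\delta$ is at most
\begin{equation}\label{eq:firstshort}
C\Lambda^kV\eps^m(\eps+\delta).
\end{equation}
\end{lemma}

\begin{proof}
The first set of pairs has an $\eps$-net with at most $CV\min(V,R^d)\eps^{-2d}$ elements. On the event in question, $|F(x)-F(y)|\le C\Lambda\eps$ at some element of the net. By \eqref{eq:increment}, this has probability at most $C(\Lambda\eps)^k$ for each element.

Parameterize the second set by $y=\exp_x(\sigma v)$, where $|v|=1$ and $0<\sigma\le\delta$. The quotient $(F(y)-F(x))/\sigma$ is an average of derivatives of $F$ along a geodesic, so it is $C\Lambda$-Lipschitz in $(x,v,\sigma)$. The parameter space has an $\eps$-net with at most $CV\eps^{1-2d}(1+\delta/\eps)$ elements, and we conclude as before.
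\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ell=2\sqrt s$, $q=r/\ell\le1$, and $\Lambda=\log(1/t)$, so that $\bar d=\min(1,d_\ell/q)$. With probability tending to $1$, we have $\|F\|_{C^2}\le\Lambda$ and hence $|F(x)-F(y)|\le C\Lambda\bar d(x,y)$ for all $x,y$.

Let $0<\zeta\le1/2$. We estimate the probability that, in addition, $|F(x)-F(y)|\le\zeta q\,\bar d(x,y)$ for some $x\ne y$. For $d_\ell\ge1$, use \eqref{eq:firstlong} with $\eps=\zeta q$. For $d_\ell\le q$, use \eqref{eq:firstshort} with $\eps=\zeta$ and $\delta=q$. The remaining pairs fall into $O(\Lambda)$ ranges $\delta/2<d_\ell\le\delta$ with $q\le\delta\le1$. On each range, use \eqref{eq:firstshort} with $\eps=2\zeta q/\delta$, noting that $\eps^m(\eps+\delta)\le C\zeta^m(\zeta+q)$ since $m\ge1$. The total is at most
\begin{equation}\label{eq:failure}
C\Lambda^kV^2(\zeta q)^m+C\Lambda^{k+1}V\zeta^m(\zeta+q).
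\end{equation}
Outside these events, $L_t(F)\le C\Lambda/(\zeta q)$.

If $k\ge3d$, then
\begin{equation}\label{eq:balance}
\frac{d}{m\beta}=1+\frac{2d}{m}-\frac{d}{m+1},
\end{equation}
so $q\asymp\ell^{2d/m-d/(m+1)}\le\ell^{d/(m+1)}$. Take $\zeta=\Lambda^{-k-2}\ell^{d/(m+1)}$. Then \eqref{eq:failure} is $O(1/\Lambda)$, and $\Lambda/(\zeta q)\asymp\Lambda^{k+3}t^{-\beta}$.

If $k<3d$, then $\beta=1/2$, $V\asymp\Lambda^d$, and $q=\Lambda\sqrt t$. Take $\zeta=\Lambda^{-k-d-2}$. Again \eqref{eq:failure} tends to $0$, and $\Lambda/(\zeta q)=\Lambda^{k+d+2}t^{-1/2}$.
\end{proof}

\section{A Lower Bound for Low-Pass Filters}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k\ge2d+1$ and let $\beta$ be as in \eqref{eq:beta}. For every $\eta>0$,
\[
\lim_{t\to0}\ \sup_w\ \PP\left(L_t(h_w)\le t^{-\beta+\eta}\right)=0,
\]
where the supremum is over all low-pass filters.
\end{theorem}

No smoothness or particular rate of decay is assumed of $w$. We will find a scale which dominates the increments of $f$ at distance $r$, split off a process with short range of dependence at that scale, and condition on the rest. The following form of the second moment method then produces nearly collapsed chords.

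\begin{lemma}\label{lem:second}
Let $(y_p)_{p\in\mathcal P}$ be a finite, centered Gaussian family with $0<\sigma_p:=\sd(y_p)\le\sigma$. Suppose $y_p$ and $y_{p'}$ are independent unless $p\sim p'$, where $\sim$ is a reflexive, symmetric relation. Let $(Y_p)$ be the $\R^k$-valued family formed from $k$ independent copies of $(y_p)$. If $\eps>0$ and $\mu_p\in\R^k$ satisfy $\max(\eps,|\mu_p|)\le K_0\sigma_p$ for all $p$, then
\[
\PP\Big(\min_p|\mu_p+Y_p|>\eps\Big)\le\frac{Ce^{2K_0^2}\sigma^kB}{|\mathcal P|\,\eps^k},
\qquad
B=\max_p\sum_{p'\sim p}\min\left(1,\frac{\eps}{\sd(y_{p'}\mid y_p)}\right)^k.
\]
\end{lemma}

\begin{proof}
Let $X$ count the $p$ with $|\mu_p+Y_p|\le\eps$. Bounding the Gaussian density from below gives $\E X\ge c|\mathcal P|(\eps/\sigma)^ke^{-2K_0^2}$. Bounding the density of $Y_{p'}$ given $Y_p$ from above gives $\operatorname{Var}X\le CB\,\E X$. Now apply Chebyshev's inequality.
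\end{proof}

The rest of this section proves Theorem \ref{thm:lower}. Fix a small $\gamma>0$. We write $X\lessapprox X'$ if $X\le r^{-C\gamma}X'$ for all small $r$, where $C$ depends only on $d$ and $k$. How small $r$ must be may depend on $M$ and $\gamma$, but not on $w$. ``With high probability'' means with probability tending to $1$ uniformly in $w$.

Let $h=(f_1,\ldots,f_k)$, and let $H^+$ and $H^-$ be the supremum and infimum of $|h(x)-h(y)|/\bar d(x,y)$. Since $\gamma$ is arbitrary, it suffices by \eqref{eq:Dt} to show that, with high probability,
\begin{equation}\label{eq:goal}
H^+/H^-\gtrapprox r^{-2\beta}.
\end{equation}

\subsection{Selecting a Scale}

Rescale $M$ so that $\lambda_1=1$. Choose a profile $0\le\psi\le1$ supported in $[1/4,1]$, and put $a_i=(2^{id}w(4^i))^{1/2}$ for $i\ge0$. Monotonicity gives
\[
w(\lambda)\ge\sum_{i\ge0}w(4^i)\psi(4^{-i}\lambda)^2.
\]
Let $i_0$ be large enough that Section \ref{sec:background} applies whenever $\ell\le2^{-i_0}$. For any finite set $I$ of integers $i\ge i_0$, we may thus realize $f$ as a sum of independent, centered Gaussian processes
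\begin{equation}\label{eq:split}
f=\sum_{i\in I}a_i\,n_{2^{-i},\infty}+g.
\end{equation}
In the other direction, $w(\lambda)\le Cw(4^i)e^{-2\cdot4^{-i}\lambda}$ on $[4^i,4^{i+1}]$. Hence \eqref{eq:Dt} yields
\begin{equation}\label{eq:v}
\sd(f(x)-f(y))\le C\,v(d_M(x,y)),\qquad v(\delta)^2:=\sum_{i\ge0}a_i^2\min(1,2^i\delta)^2.
\end{equation}

Define
\[
b_i=a_i\min(1,2^ir),\qquad S^2=\sum_ib_i^2=v(r)^2,\qquad T^2=\sum_ia_i^2.
\]
Fix two points at which $\varphi_1$ differs. The variance of the increment of $f$ between them is at least $ca_0^2$. By \eqref{eq:split} and \eqref{eq:increment}, it is also at least $c\sum_{i\ge i_0}a_i^2$. Since $a_i^2\le2^{id}a_0^2$, it is at least $cT^2$; in particular, $T<\infty$. Using this pair and one pair at distance $r$, we find that with high probability,
\begin{equation}\label{eq:trivial}
H^+\gtrapprox T,\qquad H^-\lessapprox S.
\end{equation}

Let $J$ be the least integer with $2^{-J}\le r^2$. Suppose first that $\sum_{i>J}b_i^2>S^2/2$. By \eqref{eq:split} and \eqref{eq:increment}, an increment at distance $r^2$ then has standard deviation at least $cS$. Thus $H^+\gtrapprox S/r$ with high probability, and \eqref{eq:goal} follows because $2\beta\le1$.

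We may therefore assume $\sum_{i>J}b_i^2\le\sum_{i\le J}b_i^2$. Choose $j\in\{0,\ldots,J\}$ to maximize $2^{-\gamma j}b_j$, and let $\ell=2^{-j}$. Then
\begin{equation}\label{eq:dominant}
\sum_{i<j}b_i^2\le C_\gamma b_j^2,\qquad S^2\le C_\gamma\sum_{i=j}^Jb_i^2,\qquad S\lessapprox b_j.
\end{equation}
If $\ell\ge r^{2\gamma}$, then $S\lessapprox rT$, and \eqref{eq:goal} follows from \eqref{eq:trivial}. So assume $\ell<r^{2\gamma}$, and multiply $w$ by a constant so that $a_j=1$. Set
\[
\bar\ell=\max(\ell,r),\qquad R=\bar\ell/\ell,\qquad U=\bar\ell^{-d}\le CV.
\]
We now have $T\ge1$ and $b_j=r/\bar\ell$. By \eqref{eq:dominant}, $a_i\lessapprox1$ for $j\le i\le J$.

Apply \eqref{eq:split} to each coordinate with $I=\{j,\ldots,J\}$, and truncate with $\rho=r^{-\gamma}$. This gives
\[
h=Y+G+E,
\]
where the coordinates of $Y$ are independent copies of $\sum_{i=j}^Ja_in_{2^{-i},\rho}$, and $G$ is independent of $Y$. By Lemma \ref{lem:basic}, the range of dependence of $Y$ in $M_\ell$ is at most $\rho$, and $\|E\|_\infty\le r^{2d+2}$ with high probability. Adding independent terms can only increase a conditional variance, so the coordinates of $Y$ satisfy \eqref{eq:long} and \eqref{eq:short}. The coordinates of $G$ satisfy \eqref{eq:v}.

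The weight $2^{-\gamma j}$ was introduced to obtain the next estimate without a logarithmic loss. If $\delta\in\{r,\bar\ell\}$ and $d_M(x,y)\asymp\delta$, then the first coordinates satisfy
\begin{equation}\label{eq:compare}
\sd(G_1(x)-G_1(y))\le C_\gamma\sd(Y_1(x)-Y_1(y)).
\end{equation}
To see this, note from \eqref{eq:increment} that the variance on the right is comparable to the part of $v(\delta)^2$ with $j\le i\le J$. The part with $i>J$ is at most $S^2$, which is controlled by \eqref{eq:dominant} since $\delta\ge r$. The part with $i<j$ is at most $(\delta/r)^2\sum_{i<j}b_i^2\le C_\gamma(\delta/r)^2b_j^2$. For both values of $\delta$, the number $(\delta/r)^2b_j^2$ is exactly the term $i=j$ of $v(\delta)^2$.

\subsection{Three Families of Chords}

\begin{proposition}\label{prop:three}
In the setting above, with high probability,
\begin{align}
H^-&\lessapprox U^{-1/m},\label{eq:A}\\
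H^-&\lessapprox(r/\bar\ell)\,U^{-1/(m+1)},\label{eq:B}\\
H^-&\lessapprox(T^k/U^2)^{1/m}.\label{eq:C}
\end{align}
\end{proposition}

\begin{proof}
In the three cases, let $\eps$ be $r^{-C_1\gamma}$ times $U^{-1/m}$, $U^{-1/(m+1)}$, and $(T^k/U^2)^{1/m}$, respectively, where $C_1=C_1(d,k)$ is large. If $\eps>1$, the claim follows from $H^-\lessapprox S\lessapprox r/\bar\ell\le1$. Thus we may assume $r^{2d}\le\eps\le1$, and $E$ will be negligible.

In each case, we condition on $G$ and apply Lemma \ref{lem:second} to increments of $Y+G$, with $K_0=(\log(1/r))^{1/4}$. Note that $e^{2K_0^2}\lessapprox1$. Two chords are related by $\sim$ if an endpoint of one is within $\rho$ of an endpoint of the other. For long chords, $\sigma_p^2\asymp\sum_{i=j}^Ja_i^2$, so $c\le\sigma_p\lessapprox1$.

\emph{Chords of length about $\bar\ell$ in $M$.} Consider the chords from $x$ to $x+4Re_1+z$, where $x\in\eps\Z^d\cap Q_\ell$, $z\in\eps\Z^d$, and $|z|\le1$. They are long, they have $\bar d=1$, and there are at least $cV\eps^{-2d}$ of them. By \eqref{eq:compare}, each violates the condition $|G[p]|\le K_0\sigma_p$ with probability at most $C_\gamma/K_0^2$. By Markov's inequality, at least half of them satisfy it, with high probability. Let $\mathcal P$ consist of these.

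For $\eps\le\delta\le1$, at most $C(\delta/\eps)^{2d}$ of the chords lie within $\delta$ of a given one. Since $k>2d$, summing \eqref{eq:long} over dyadic $\delta$ shows that the chords within distance $1$ contribute $O(1)$ to $B$. There are at most $C\rho^d\eps^{-2d}$ other related chords, each contributing $O(\eps^k)$. Hence $B\lessapprox1$, and the probability in Lemma \ref{lem:second} is $\lessapprox(V\eps^m)^{-1}$. This tends to $0$ for large $C_1$, proving \eqref{eq:A}.

\emph{Chords of length about $r$ in $M$.} If $\ell\le r$, then \eqref{eq:B} follows from \eqref{eq:A}. Otherwise, let $q=r/\ell=b_j$ and use the quotients $Y[x,v]+G[x,v]$. Here $x\in\eps\Z^d\cap Q_\ell$, and $v$ ranges over a maximal $\eps$-separated subset of $\mathcal C$. There are at least $cV\eps^{1-2d}$ such chords, and they have $\bar d\asymp1$. Also, $\sigma_p^2\asymp q^{-2}\sum_{i=j}^Jb_i^2$, so $c\le\sigma_p\lessapprox1$.

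As before, \eqref{eq:compare} allows us to retain half of the chords. The preceding count, with \eqref{eq:short} and $2d-1$ in place of \eqref{eq:long} and $2d$, gives $B\lessapprox1$. The probability in Lemma \ref{lem:second} is $\lessapprox(V\eps^{m+1})^{-1}$, which tends to $0$. Thus some increment has norm at most $q\eps$, proving \eqref{eq:B}.

\emph{Chords between distant points.} For these chords, $G$ may be much larger than $Y$, and we replace \eqref{eq:compare} with the pigeonhole principle. Let $C_2=C_2(d,k)$ be large. If $T^k\ge r^{C_2\gamma}U$, then \eqref{eq:C} follows from \eqref{eq:A}. So suppose that $T^k<r^{C_2\gamma}U$.

The grid $\eps\Z^d\cap Q_\ell$ has $\nu\asymp V\eps^{-d}$ points. By \eqref{eq:v} and Markov's inequality, at least half of them satisfy $|G(x)-G(0)|\le r^{-\gamma}T$, with high probability. Partition this ball of $\R^k$ into $O(r^{-k\gamma}T^k)$ sets of diameter at most $1$. By the Cauchy--Schwarz inequality, at least $c\nu^2r^{k\gamma}T^{-k}$ ordered pairs of grid points satisfy $|G(x)-G(y)|\le1$. At most $C\nu(R/\eps)^d\le C\nu^2/U$ pairs have $d_\ell(x,y)<R$, and we discard them. What remains is a family $\mathcal P$ of long chords with $\bar d=1$, $|G[p]|\le1$, and
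\[
|\mathcal P|\gtrapprox V^2\eps^{-2d}T^{-k}.
\]
Each chord is related to at most $C\rho^dV\eps^{-2d}$ others. Counting as in the first case gives $B\lessapprox1+V\eps^m$. The probability in Lemma \ref{lem:second} is therefore
\[
\lessapprox\frac{T^k}{V^2\eps^m}+\frac{T^k}{V},
\]
which tends to $0$ if $C_1$ and $C_2$ are large. This proves \eqref{eq:C}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It remains to deduce \eqref{eq:goal}. Put $z=T\bar\ell\ge\bar\ell$. By \eqref{eq:trivial}, \eqref{eq:B}, and \eqref{eq:C}, with high probability,
\[
\frac{H^+}{H^-}\gtrapprox\max\left\{z^{-2d/m},\ \frac zr\,\bar\ell^{-d/(m+1)}\right\}.
\]
If $z\ge1$, the second term is at least $1/r\ge r^{-2\beta}$. If $z<1$, it is at least $z^{1-d/(m+1)}/r$. When $k<3d$, we have $m+1\le d$, and this is again at least $1/r$. When $k\ge3d$, it increases with $z$, while $z^{-2d/m}$ decreases. By \eqref{eq:balance}, the two expressions agree at $z=r^{m\beta/d}$, where both equal $r^{-2\beta}$.
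\end{proof}

\section{The Limit Law for the Original Sketch}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Let $k\ge2d+1$, and put
\[
V=\frac{\vol(M)}{(4t)^{d/2}},\qquad\kappa=\frac{\Gamma(\frac{k+1}{2})}{2\sqrt\pi\,(2\pi)^d\,m!}.
\]
Then, for every $z>0$,
\[
\lim_{t\to0}\PP\left(L_t(h_t)\le z\,(\kappa V^2)^{1/m}\sqrt{8\log V}\right)=\exp(-z^{-m}).
\]
\end{theorem}

The experiments of \cite{GO} report $\log L$. The theorem shows that this quantity does not concentrate: after centering, it converges to a Gumbel law of standard deviation $\pi/(m\sqrt6)$.

In this section, we use the heat profile with $\ell=r$. Let $D(x,y)=\sd(F_1(x)-F_1(y))$, which is a constant multiple of $D_t(x,y)$. Set $\Lambda=\log V$ and $\rho=V^{1/(4d)}$, and let $\tilde F$ be the truncation of $F$ with this $\rho$. Let $\cG$ be the event
\[
\|F\|_{C^2}\le\Lambda,\qquad\|\tilde F\|_{C^2}\le\Lambda,\qquad\|F-\tilde F\|_\infty\le V^{-3}.
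\]
By Lemma \ref{lem:basic}, $\PP(\cG^c)=O(V^{-N})$ for every $N$. By Lemma \ref{lem:first}, with probability tending to $1$,
\begin{equation}\label{eq:near}
|F(x)-F(y)|\ge V^{-3/(2m)}\min(1,d_\ell(x,y))\qquad\text{whenever }d_\ell(x,y)\le10\rho.
\end{equation}

\subsection{The Largest Dilation}

\begin{lemma}\label{lem:max}
In probability, $(\log V)^{-1/2}\sup_{x\ne y}|F(x)-F(y)|/D(x,y)\to2$.
\end{lemma}

\begin{proof}
Each vector $(F(x)-F(y))/D(x,y)$ is standard Gaussian. On $\cG$, it is $C\Lambda$-Lipschitz in $(x,y)$ for long chords. For the other chords, it is $C\Lambda$-Lipschitz in the parameters $(x,v,\sigma)$ of Lemma \ref{lem:first}, since $D/\sigma$ is Lipschitz and bounded below. Nets of mesh $1/\Lambda$ have $O(V^2\Lambda^{2d})$ elements, so the Gaussian tail bound gives the upper estimate.

For the lower estimate, fix a small $\eta>0$ and choose $cV^{1-d\eta}$ points which are $V^\eta$-separated. By Lemma \ref{lem:basic}, the values of $F_1$ at these points are, up to a negligible error, independent Gaussians of variance $1+o(1)$. Their maximum and minimum differ by $(2+o(1))\sqrt{2(1-d\eta)\log V}$ in probability. Since the heat kernel is positive, $D^2\le2+o(1)$. Now let $\eta\to0$.
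\end{proof}

\subsection{The Closest Approach}

We use the following form of the Chen--Stein method.

\begin{theorem}[{\cite[Theorem 1]{AGG}}]\label{thm:AGG}
Let $\mathcal N=\sum_\alpha I_\alpha$ be a finite sum of indicators. Suppose each $\alpha$ has a set of neighbors $B_\alpha\ni\alpha$ such that $I_\alpha$ is independent of $(I_{\alpha'})_{\alpha'\notin B_\alpha}$. Then
\[
|\PP(\mathcal N=0)-e^{-\E\mathcal N}|\le\sum_\alpha\sum_{\alpha'\in B_\alpha}\E I_\alpha\,\E I_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\E(I_\alpha I_{\alpha'}).
\]
\end{theorem}

Define $Z:M_\ell\times M_\ell\to\R^k$ by $Z(x,y)=\tilde F(x)-\tilde F(y)$.

\begin{proposition}\label{prop:min}
Fix $\mu>0$ and define $\eps$ by $\kappa V^2\eps^m=\mu$. Then
\[
\lim_{t\to0}\PP\big(|Z(x,y)|>\eps\text{ whenever }d_\ell(x,y)\ge1\big)=e^{-\mu}.
\]
\end{proposition}

\begin{proof}
For $p=(x,y)$, let $A(p)$ be the differential of $Z$, viewed in an orthonormal frame as a $k\times2d$ matrix. Let $\sigma(p)$ be its least singular value. By Lemma \ref{lem:basic}, uniformly for $d_\ell(x,y)\ge3\rho$, the covariance of $(Z(p),A(p))$ converges to that of $(\sqrt2\,\xi,\Theta)$. Here $\xi$ and $\Theta$ are an independent standard Gaussian vector and matrix. In particular, the joint densities are dominated by a fixed multiple of a Gaussian density.

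Partition $M_\ell$ into the Voronoi cells of a maximal $\eps$-separated set. Let $\alpha$ range over the $O(V^2\eps^{-2d})$ unordered pairs of cells whose centers are at distance at least $5\rho$, and let $p_\alpha$ be the pair of centers. Let $\Omega\subset M_\ell\times M_\ell$ be the union of the corresponding products of cells, in both orders. Put $\tau=\Lambda^{-k}$. Call $p\in\Omega$ a \emph{contact} if it is a critical point of $|Z|^2$ with $|Z(p)|\le\eps$ and $\sigma(p)\ge\tau$. Let $I_\alpha$ indicate that the product of the cells of $\alpha$ contains a contact, and let $\mathcal N=\sum_\alpha I_\alpha$. The notation $O^*$ will suppress powers of $\Lambda$.

\emph{Step 1: Reduction to contacts.} Suppose $\cG$ and \eqref{eq:near} hold, and that the minimum of $|Z|$ over long chords is at most $\eps$. Since $\eps\asymp V^{-2/m}$, it is attained at a pair with $d_\ell>10\rho$, hence at a critical point in $\Omega$. If this point is not a contact, then $|Z(p_\alpha)|\le C\Lambda\eps$ and $\sigma(p_\alpha)\le2\tau$ for some $\alpha$. The second condition puts some column of $A(p_\alpha)$ within $C\tau$ of the span of the others, which has codimension $m+1$. The probability that such an $\alpha$ exists is at most
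\[
CV^2\eps^{-2d}(\Lambda\eps)^k\tau^{m+1}=O(\Lambda^{-km}).
\]
It therefore suffices to prove that $\PP(\mathcal N=0)\to e^{-\mu}$.

\emph{Step 2: Local structure.} Work on $\cG$ and put $\tau_1=\Lambda^{-2k-3}$. Suppose $|Z(p)|\le C\Lambda\eps$ and $\sigma(p)\ge\tau/2$. In normal coordinates on the ball of radius $\tau_1$ about $p$, the Hessian of $|Z|^2/2$ is
\[
A^TA+Z\cdot D^2Z=A(p)^TA(p)+O(\Lambda^2\tau_1)\ge\tfrac18\tau^2I.
\]
Thus this ball contains at most one critical point. In particular, contacts are $\tau_1$-separated, and there are exactly $2\mathcal N$ of them.

Let $u(p)$ be the tangent vector $u$ minimizing $|Z(p)+A(p)u|$, and let $e(p)$ be the minimum value. If $p^*=\exp_p(u^*)$ is a contact and $|u^*|\le2\eps$, then Taylor's formula gives
\[
Z(p^*)=Z(p)+A(p)u^*+O^*(\eps^2),\qquad A(p)^TZ(p^*)=O^*(\eps^2).
\]
Consequently, $u(p)=u^*+O^*(\eps^2)$ and $e(p)=|Z(p^*)|+O^*(\eps^2)$.

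Conversely, suppose $\sigma(p)\ge2\tau$, $|u(p)|\le\eps$, and $e(p)\le\eps$. The gradient of $|Z|^2/2$ at $\exp_p u(p)$ is then $O^*(\eps^2)$. By the Hessian bound, there is a critical point $p^*$ within $O^*(\eps^2)$ of this point. It satisfies $|Z(p^*)|=e(p)+O^*(\eps^2)$ and $\sigma(p^*)\ge\tau$.

\emph{Step 3: The mean.} Let $\omega_i$ be the volume of the unit ball in $\R^i$, and define
\[
X(a,b,R)=\frac{\vol\{p=(x,y):d_\ell(x,y)\ge R,\ \sigma(p)\ge a,\ |u(p)|\le\eps,\ e(p)\le b\}}{\omega_{2d}\,\eps^{2d}}.
\]
Fix $0<\eta<1$. On $\cG$, for small $t$,
\begin{equation}\label{eq:sandwich}
(1-\eta)X(2\tau,(1-\eta)\eps,7\rho)\le2\mathcal N\le(1+\eta)X(\tau/2,(1+\eta)\eps,3\rho).
\end{equation}
Indeed, by Step 2, the set on the left is covered by balls of radius $(1+o(1))\eps$ about the contacts. The set on the right contains disjoint balls of radius $(1-o(1))\eps$ about them.

Given $A=A(p)$, the conditions $|u(p)|\le\eps$ and $e(p)\le b$ say that $Z(p)$ lies in a cylinder about the origin of volume $\sqrt{\det A^TA}\,\omega_{2d}\eps^{2d}\omega_mb^m$. By dominated convergence, both choices of parameters in \eqref{eq:sandwich} satisfy
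\[
\E X(a,b,R)=(1+o(1))\,V^2(4\pi)^{-k/2}\,\omega_mb^m\,\E\sqrt{\det\Theta^T\Theta}.
\]
By the Gram--Schmidt process, $\sqrt{\det\Theta^T\Theta}$ is a product of independent chi variables with $k,k-1,\ldots,m+1$ degrees of freedom. Its mean is $2^d\Gamma(\frac{k+1}2)/\Gamma(\frac{m+1}2)$. The identity $\Gamma(\frac{m+1}2)\Gamma(\frac m2+1)=2^{-m}\sqrt\pi\,m!$ then gives $\E X=(2+o(1))\kappa V^2b^m$. Both $X$ and $\mathcal N$ are bounded by powers of $V$, so $\cG^c$ contributes $o(1)$ to their means. Letting $\eta\to0$, we obtain $\E\mathcal N\to\mu$.

\emph{Step 4: Poisson approximation.} Call $\alpha$ and $\alpha'$ neighbors if a center of one is within $2\rho$ of a center of the other. The independence required in Theorem \ref{thm:AGG} holds by Lemma \ref{lem:basic}, and there are $O(V^3\rho^d\eps^{-4d})$ pairs of neighbors.

On $\cG$, the event $I_\alpha=1$ implies $|Z(p_\alpha)|\le C\Lambda\eps$. If also $I_{\alpha'}=1$ with $\alpha'\ne\alpha$, then Step 2 gives $\dist(p_\alpha,p_{\alpha'})\ge\tau_1/4$. By \eqref{eq:increment} and \eqref{eq:long}, every term in the error bound of Theorem \ref{thm:AGG} is thus $O^*(\eps^{2k})$. The total error is
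\[
O^*(V^3\rho^d\eps^{2m})=O^*(V^{-3/4}),
\]
which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $H$ be the infimum of $|F(x)-F(y)|/D(x,y)$. By \eqref{eq:near} and \eqref{eq:increment}, with probability tending to $1$, all pairs with $d_\ell\le10\rho$ have dilation at least $cV^{-3/(2m)}$. This is much larger than $V^{-2/m}$. For all other pairs, $D=\sqrt2+o(1)$ uniformly. Hence Proposition \ref{prop:min} gives
\[
\PP\big(\sqrt2\,(\kappa V^2)^{1/m}H>y\big)\to e^{-y^m}\qquad(y>0).
\]
Combine this with Lemma \ref{lem:max} and take $y=1/z$.
\end{proof}

\section{Comparisons and an Example}\label{sec:examples}

\subsection{Diffusion Maps}

For fixed $k$ and $t\le1$, the diffusion map $x\mapsto(e^{-t\lambda_i}\varphi_i(x))_{i=1}^k$ is uniformly Lipschitz with respect to $d_M$, and the diameter of its image is bounded below. Comparing a pair at distance $r$ with a fixed pair, we see from \eqref{eq:Dt} that its distortion is at least $ct^{-1/2}$. If it is a smooth embedding, then it is uniformly bi-Lipschitz for $d_M$, and its distortion has exactly this order.

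In that case, the sketch at time $t$ has a smaller exponent than diffusion maps exactly when $k\ge4d+1$. Sketching at a later time lowers this threshold to $k\ge3d$, and for $2d<k<3d$ no low-pass filter improves on the exponent $1/2$. The table lists the exponents for surfaces.

\begin{center}
\begin{tabular}{l|ccccc}
$d=2$ & $k=5$ & $k=6$ & $k=7$ & $k=8$ & $k=9$\\ \hline
Sketch at time $t$ (exponent $d/m$) & $2$ & $1$ & $2/3$ & $1/2$ & $2/5$\\
Best low-pass filter (exponent $\beta$) & $1/2$ & $3/7$ & $4/11$ & $5/16$ & $3/11$
\end{tabular}
\end{center}

\subsection{Filters Which Are Not Monotone}

On the circle, $\beta=1/(k-1+\frac1{k-1})>1/k$. The following example therefore shows that Theorem \ref{thm:lower} does not extend to arbitrary filters.

\begin{proposition}
Let $M=\R/2\pi\Z$ and let $k\ge4$ be even. There are filters $w_t$ such that $t^{1/k}L_t(h_{w_t})$ is bounded in probability as $t\to0$.
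\end{proposition}

\begin{proof}
Let $b=\lceil r^{-2/k}\rceil$, and let $w_t$ be the indicator of $\{b^{2j}:0\le j<k/2\}$. Up to a scalar, $h_{w_t}=\Theta\Phi$, where $\Theta$ is a standard Gaussian $k\times k$ matrix and
\[
\Phi(x)=(\cos b^jx,\ \sin b^jx)_{0\le j<k/2}.
\]
The condition number of $\Theta$ is almost surely finite, and its law does not depend on $t$. It remains to bound the distortion of $\Phi$.

Let $\delta=d_M(x,y)\in(0,\pi]$. Then $|\Phi(x)-\Phi(y)|\le C\min(1,b^{k/2-1}\delta)\le C\bar d(x,y)$. Let $j<k/2$ be the largest index with $b^j\delta\le\pi$, so that $|\Phi(x)-\Phi(y)|\ge cb^j\delta$. If $j<k/2-1$, then $b^j\delta>\pi/b$. If $j=k/2-1$, then $b^j\delta\ge\delta/(rb)$. In both cases, $|\Phi(x)-\Phi(y)|\ge c\,\bar d(x,y)/b$. Hence $L_t(\Phi)\le Cb\le Ct^{-1/k}$.
\end{proof}

We have not determined the best exponent for filters which are not monotone.

\end{document}
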